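# Sharp lower bounds for the control of temperature gradients in convex polygonal cavities with nonlocal radiation interface conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how closely heat sources in a crucible can produce a prescribed constant temperature gradient in a radiating cavity, subject to temperature bounds. The setting is two-dimensional, with constant data and a convex polygonal cavity. A constant $\Lambda_*$ is computed from the radiative flux at the corners. It is positive, for instance, for rectangles with the gradient parallel to a side. If $\Lambda_*>0$, the $L^2$-error of the gradient is at least $c\exp(-\|u\|_{L^2}^2/\Lambda_*)$ for nonnegative sources $u$, and at least $c/(1+\|u\|_{L^\infty})$ for all sources. In the maximum norm, the error is bounded away from zero. Under an additional cooling condition, both $L^2$-bounds are attained, including the constant $\Lambda_*$. We then obtain the asymptotics of the global solutions of the control problem and of its Moreau-Yosida regularization. All assumptions are verified for the second test problem of Meyer and Yousept.

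**Keywords** Nonlinear optimal control · Nonlocal radiation interface conditions · State constraints · Moreau-Yosida approximation · Corner singularities · Lower bounds

## 1 Introduction

In sublimation growth, a crystal forms in a gas-filled cavity $\Omega_g$ inside a heated graphite crucible $\Omega_s$. Its quality depends on the temperature gradient in the gas. Meyer, Philip and Tröltzsch [12] proposed to steer this gradient by the heat source $u$ in the solid, and Meyer and Yousept [13, 14] added pointwise bounds on the temperature $y$. Their problem is

$$\text{minimize }\ f(u):=\frac12\int_{\Omega_g}|\nabla y-z|^2\,dx+\frac\beta2\int_{\Omega_s}u^2\,dx \tag{P}$$

subject to the heat equation with radiation on the cavity wall $\Gamma_r$ and on the outer boundary $\Gamma_0$,

$$\begin{cases}-\kappa_s\Delta y=u\ \text{ in }\Omega_s,\qquad -\kappa_g\Delta y=0\ \text{ in }\Omega_g,\\ \kappa_s(\partial_\nu y)_s-\kappa_g(\partial_\nu y)_g=\sigma\,\Phi(|y|^3y)\ \text{ on }\Gamma_r,\\ \kappa_s\partial_{n_0}y+\varepsilon\sigma|y|^3y=\varepsilon\sigma y_0^4\ \text{ on }\Gamma_0,\end{cases}\tag{SL}$$

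and to the constraints

$$0\le u\le u_b\ \text{ in }\Omega_s,\qquad y_a\le y\le y_b\ \text{ in }\Omega_g,\qquad y\le y_{\max}\ \text{ in }\Omega_s.\tag{1.1}$$

Here $\nu$ is the normal pointing into the solid, $n_0$ is the outer normal, and $\Phi$ is the nonlocal radiation operator. The Moreau-Yosida regularization $(\mathrm P_\gamma)$, which goes back to Ito and Kunisch [10], keeps only the control constraints and minimizes

$$f_\gamma(u):=f(u)+\frac\gamma2\Big(\|(y-y_b)_+\|^2_{L^2(\Omega_g)}+\|(y_a-y)_+\|^2_{L^2(\Omega_g)}+\|(y-y_{\max})_+\|^2_{L^2(\Omega_s)}\Big).$$

It is proved in [13] that local solutions of (P) satisfying second-order and regularity conditions are limits of local solutions of $(\mathrm P_\gamma)$. The computations in [13, Sect. 6], for a square cavity, show two effects that this theorem does not address. The gradient misses its target near the corners, and the optimal control has peaks there. As a possible cause of the peaks, the authors suggest the cooling from outside. They improve the gradient by decreasing $\beta$, which makes the control more irregular.

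We determine how far this improvement can go. For a convex polygonal cavity and constant data, we define a number $\Lambda_*\ge0$ from the radiative flux at the corners. Our main result is the following.

*If $\Lambda_*>0$, then every heat source $u\ge0$ whose state respects the temperature bounds in the cavity satisfies*

$$\|\nabla y-z\|_{L^2(\Omega_g)}\ge c\,\max\Big\{e^{-\|u\|^2_{L^2(\Omega_s)}/\Lambda_*},\ \frac1{1+\|u\|_{L^\infty(\Omega_s)}}\Big\},\qquad \|\nabla y-z\|_{L^\infty(\Omega_g)}\ge c .$$

*Under a cooling condition (Assumption 4.1), a single family of controls attains both $L^2$-bounds up to constant factors. Moreover, if $h=\sqrt\beta+1/u_b$ is small, the global solutions of* (P) *and of* $(\mathrm P_\gamma)$, $\gamma\ge1$, *have a gradient error of exact order $h$, and the optimal value is $\frac12\Lambda_*\beta\log(1/h)+O(h^2)$.*

If in addition $u_b\ge\beta^{-1/2}$, these solutions agree, up to a bounded $L^2$-remainder, with explicit peaks of the form $(a\cdot x)_+/|x|^2$ centered at the corners. The peaks do not depend on the outer boundary or on the ambient temperature. For the second test problem of [13], where $|z|=20$ K/m, we also show that no square-integrable source of any sign or size brings the gradient uniformly within $3$ K/m of $z$ while respecting the temperature bounds.

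To our knowledge, no lower bound on the attainable gradient error, and no asymptotic description of the peaks, has been given for this model. The rates of Hintermüller, Schiela and Wollner [8] concern the limit $\gamma\to\infty$ for fixed $\beta$. Estimates for $\beta\to0$ such as those in [16] are upper bounds under structural assumptions on the limit problem.

Several ingredients have precedents. The obstruction is a failure of the corner compatibility conditions for $H^2$-traces, see Grisvard [6, Sect. 1.5], and the logarithm is of the type found in the Brezis-Gallouët inequality [4]. Testing with harmonic functions concentrated at a corner is familiar from the work of Ikehata [9] and from corner scattering [1, 3], where quantitative bounds are also known [2]. An angular minimum-energy problem for nonscattering corners appears in [17]. Edge expansions for the radiosity equation are due to Rathsfeld [15]. Unique solvability of the state equation and of its linearization is known from Laitinen and Tiihonen [11] and Druet et al. [5]. We prove the versions we need.

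The remainder has the following structure. Section 2 introduces $\Lambda_*$. The lower bounds are proved in Sect. 3, and controls attaining them are constructed in Sect. 4. Section 5 treats (P) and $(\mathrm P_\gamma)$, and Sect. 6 treats the test problems of [13].

### 1.1 General assumptions and notation

The following hypotheses are in force throughout.

**Assumption 1.1**

- $(\mathcal A_1)$ $\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain with boundary $\Gamma_0$. The cavity $\Omega_g$ is an open convex polygon with boundary $\Gamma_r\subset\Omega$, closure in $\Omega$ and centroid $0$. We set $\Omega_s=\Omega\setminus\overline\Omega_g$.
- $(\mathcal A_2)$ The quantities $\kappa_s,\kappa_g,\sigma,\beta,u_b>0$, $\varepsilon\in(0,1]$, $z\in\mathbb R^2\setminus\{0\}$ and $0<y_0<y_a<y_b<y_{\max}$ are constants.
- $(\mathcal A_3)$ With $\ell_t(x):=t+z\cdot x$, the interval $I:=\{t\mid y_a\le\ell_t\le y_b\text{ in }\Omega_g\}$ is nonempty.

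We fix a compact interval $I'$ containing $I$ in its interior, such that $\ell_t>0$ on $\overline\Omega_g$ for $t\in I'$.

The vertices of $\Omega_g$ are $x^1,\dots,x^n$. At $x^j$ we use polar coordinates $x=x^j+r_je_j(\theta)$, $|e_j|=1$, in which the solid occupies $0<\theta<\vartheta_j$. Thus $\pi<\vartheta_j<2\pi$. The two edges leave $x^j$ in the directions $\tau_j^+=e_j(0)$ and $\tau_j^-=e_j(\vartheta_j)$. We write $\rho=\min_jr_j$ and $d=\operatorname{dist}(\cdot,\Omega_g)$. We fix $r_0\le1$ so small that $2r_0<\operatorname{dist}(\Gamma_r,\Gamma_0)$ and that the discs $B(x^j,2r_0)$ are disjoint and meet only the two adjacent edges.

The norm of $L^2(\Omega_s)$ is denoted by $\|\cdot\|$. The positive constants $c,C$ and the small number $h_0<r_0$ may change from line to line. They never depend on $u,t,h,\beta,\gamma$ or $u_b$.

## 2 State equation and corner defects

Since the cavity is convex, the radiation operator is $\Phi=\varepsilon(\mathrm{Id}-K)(\mathrm{Id}-(1-\varepsilon)K)^{-1}$, where

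$$(KR)(x)=\int_{\Gamma_r}\omega(x,\xi)R(\xi)\,ds_\xi,\qquad \omega(x,\xi)=\frac{[\nu(\xi)\cdot(x-\xi)][\nu(x)\cdot(\xi-x)]}{2|\xi-x|^3}.$$

The kernel is symmetric and nonnegative. If $\psi$ is the angle between $\xi-x$ and $-\nu(x)$, then $\omega\,ds_\xi=\frac12\cos\psi\,d\psi$, so $K1=1$. Consequently,

$$\Phi=\varepsilon(\mathrm{Id}-Q),\qquad Q:=\varepsilon\sum_{k\ge0}(1-\varepsilon)^kK^{k+1}.\tag{2.1}$$

The operator $Q$ preserves positivity, satisfies $Q1=1$, and is a contraction in every $L^p(\Gamma_r)$.

Let $\kappa=\kappa_s$ in $\Omega_s$ and $\kappa=\kappa_g$ in $\Omega_g$. The weak form of (SL) is

$$\langle A(y),\varphi\rangle:=\int_\Omega\kappa\nabla y\cdot\nabla\varphi+\sigma\int_{\Gamma_r}\Phi(|y|^3y)\varphi+\varepsilon\sigma\int_{\Gamma_0}(|y|^3y-y_0^4)\varphi=\int_{\Omega_s}u\varphi\tag{2.2}$$

for all $\varphi\in H^1(\Omega)$. In two dimensions, the traces are compact from $H^1$ into $L^p$ for every $p<\infty$. Hence $A:H^1(\Omega)\to H^1(\Omega)^*$ is differentiable, and $A'$ is Lipschitz on sets of functions with bounded $L^5$-traces.

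By [14, Theorem 2.1], recalled in [13, Sect. 2], there is $q>2$ such that (2.2) has a unique solution $y=\mathcal G(u)\in W^{1,q}(\Omega)$ for each $u\in L^2(\Omega_s)$. We put

$$E(u):=\|\nabla\mathcal G(u)-z\|_{L^2(\Omega_g)},\qquad t(u):=\frac1{|\Omega_g|}\int_{\Omega_g}\mathcal G(u)\,dx .$$

**Lemma 2.1**

(i) *For $y=\mathcal G(u)$, we have $\int_{\Gamma_0}y^4\le C(1+\|u\|_{L^1(\Omega_s)})$.*

(ii) *$A$ is injective on $H^1(\Omega)$. If $y\ne0$ a.e. on $\Gamma_0$, then $A'(y)$ is continuously invertible.*

*Proof* Let $w\in H^1(\Omega)$ and $R\in L^2(\Gamma_r)$ satisfy $R=|R|\operatorname{sgn}w$. Since $Q$ is an $L^1$-contraction, $\int_{\Gamma_r}(\Phi R)\operatorname{sgn}w\ge0$. Testing (2.2) with $y/\sqrt{y^2+\delta^2}$, dropping the gradient term and letting $\delta\to0$ therefore gives (i).

Now let $w=y_1-y_2$ with $A(y_1)=A(y_2)$, or let $w\in\ker A'(y)$. Testing with $w/\sqrt{w^2+\delta^2}$ in the same way gives $w=0$ on $\Gamma_0$. The integral over $\Gamma_0$ then drops out of the equation for $w$. Hence the extension of $w$ by zero is harmonic in the connected set $\mathbb R^2\setminus\overline\Omega_g$, and so it vanishes there. In $\Omega_g$, $w$ is harmonic with zero trace. Thus $w=0$. Finally, $A'(y)$ is a compact perturbation of an isomorphism, so injectivity implies invertibility. □

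Let $\Gamma^j$ be the union of the edges not containing $x^j$. For $\xi\in\Gamma^j$, put $\omega_j^\pm(\xi)=\lim_{s\downarrow0}\omega(x^j+s\tau_j^\pm,\xi)$. By convexity, $\omega_j^\pm>0$ a.e. on $\Gamma^j$.

**Lemma 2.2** *There is $\alpha\in(0,\frac12]$ with the following property. For $F\in C^2(\overline\Omega_g)$, the function $\Phi F$ is $C^2$ on each open edge and has one-sided limits $(\Phi F)_j^\pm$ at the vertices. Up to the midpoint of the edge,*

$$\Big|\frac{d^k}{ds^k}\Big(\Phi F(x^j+s\tau_j^\pm)-(\Phi F)^\pm_j\Big)\Big|\le C\|F\|_{C^2}\,s^{\alpha-k},\qquad k=0,1,2.\tag{2.3}$$

*If $F$ attains its maximum over $\Gamma_r$ at $x^j$, then*

$$(\Phi F)_j^\pm\ge\varepsilon^2\int_{\Gamma^j}\omega_j^\pm(\xi)\,\big(F(x^j)-F(\xi)\big)\,ds_\xi .\tag{2.4}$$

*Proof* For $0<\alpha\le\frac12$, let $X_\alpha$ be the Banach space of bounded measurable functions $R$ on $\Gamma_r$ with one-sided limits $R_j^\pm$ such that $|R(x^j+s\tau_j^\pm)-R_j^\pm|\le[R]_\alpha s^\alpha$ on each half edge. Its norm is $\sup|R|+[R]_\alpha$. We claim that $KR$ satisfies (2.3) with $\|R\|_{X_\alpha}$ in place of $\|F\|_{C^2}$.

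Consider $x=x^j+s\tau_j^+$. The edge containing $x$ contributes nothing to $KR(x)$. On $\Gamma^j$, the kernel is smooth in $s$ up to $s=0$. On the remaining edge, of length $L$, it equals

$$\omega_0(s,s')=\frac{ss'\sin^2\vartheta_j}{2|s\tau_j^+-s'\tau_j^-|^3},\qquad\text{and}\qquad |\partial_s^k\omega_0|\le \frac{Cs^{1-k}}{(s+s')^2}.$$

By homogeneity, $c_j=\int_0^\infty\omega_0\,ds'$ does not depend on $s$. This edge contributes

$$c_jR_j^--R_j^-\int_L^\infty\omega_0\,ds'+\int_0^L\omega_0\,\big(R(x^j+s'\tau_j^-)-R_j^-\big)\,ds'.$$

The $k$-th derivatives of the last two terms are bounded by $C\|R\|_{X_\alpha}s^{\alpha-k}$. This proves the claim.

In particular, $K$ is bounded in $X_{1/2}$, say with norm at most $C_0$, where $C_0\ge1$. Interpolating with $\sup|K^kF|\le\sup|F|$ gives $\|K^kF\|_{X_\alpha}\le3C_0^{2\alpha k}\|F\|_{X_{1/2}}$. Choose $\alpha$ with $(1-\varepsilon)C_0^{2\alpha}<1$. Then $R=\varepsilon\sum_k(1-\varepsilon)^kK^kF$ converges in $X_\alpha$, and (2.3) follows from $\Phi F=\varepsilon(F-KR)$.

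For (2.4), write $\Phi F=\varepsilon(F-F(x^j))+\varepsilon Q(F(x^j)-F)$ and use that $Q\ge\varepsilon K$ on nonnegative functions. □

If $y=\ell_t$ in the cavity, the interface condition forces $\kappa_s\partial_\nu(y-\ell_t)=m_t$ on the solid side, with $m_t$ as follows.

**Definition 2.1** For $t\in I'$, set

$$m_t:=\sigma\Phi(\ell_t^4)-(\kappa_s-\kappa_g)\,z\cdot\nu\quad\text{on }\Gamma_r .$$

With the one-sided limits $m_{t,j}^\pm$, the *corner defect* at $x^j$ is the vector $b_j(t):=m_{t,j}^+\tau_j^++m_{t,j}^-\tau_j^-$. Further,

$$\Lambda_j(t):=\max_{a\in\mathbb R^2}\Big\{2a\cdot b_j(t)-\int_0^{\vartheta_j}(a\cdot e_j(\theta))_+^2\,d\theta\Big\},\qquad\Lambda:=\sum_j\Lambda_j,\qquad\Lambda_*:=\min_{t\in I}\Lambda(t).$$

Since $\vartheta_j>\pi$, the integral lies between $c|a|^2$ and $C|a|^2$. Hence a maximizer $a_j=a_j(t)$ exists, $|a_j|\le C|b_j|$, and $c|b_j|^2\le\Lambda_j\le C|b_j|^2$. With $g_j:=(a_j\cdot e_j)_+$, the first-order condition gives

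$$\int_0^{\vartheta_j}g_je_j\,d\theta=b_j,\qquad\int_0^{\vartheta_j}g_j^2\,d\theta=a_j\cdot b_j=\Lambda_j.\tag{2.5}$$

Moreover, $\Lambda_j$ is a finite convex function of $b_j$, and $b_j$ is a polynomial in $t$. Therefore $\Lambda$ is Lipschitz on $I'$.

For $0\le h<r_0$, we define the *peak profile* in $\Omega_s$ by

$$\Pi_{t,h}:=\sum_j\frac{g_j(\theta)}{r_j}\,\mathbf 1_{\{h<r_j<r_0\}},\qquad\text{so that}\qquad\|\Pi_{t,h}\|^2=\Lambda(t)\log\frac{r_0}h\quad(h>0).\tag{2.6}$$

**Lemma 2.3** *The function $\Lambda$ has at most one zero in $I'$. If $\Omega_g$ is a rectangle with a side parallel to $z$, then $b_j(t)\ne0$ for all $j$ and all $t\in I'$. In particular, $\Lambda_*>0$ in that case.*

*Proof* The vectors $\tau_j^\pm$ are linearly independent, so $b_j=0$ if and only if $m_{t,j}^+=m_{t,j}^-=0$. Let $x^j$ maximize $z\cdot x$ over $\overline\Omega_g$. By (2.4), $\frac{d}{dt}m_{t,j}^+=4\sigma(\Phi\ell_t^3)_j^+>0$. This proves the first claim.

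In the rectangle, each vertex is a maximum or minimum point of $\ell_t$, and it lies on an edge with $z\cdot\nu=0$. The limit of $m_t$ along this edge is nonzero by (2.4), applied to $\ell_t^4$ or $-\ell_t^4$. □

## 3 Lower bounds

We test (2.2) with multipoles placed in the gas, close to a corner. Identify $\mathbb R^2$ with $\mathbb C$. Let $\eta_j$ be the unit vector bisecting the cavity angle at $x^j$, and put $\zeta=x^j+h\eta_j$. There is $c_0>0$ such that the closure of $B:=B(\zeta,c_0h)$ lies in $\Omega_g$ for $0<h\le h_0$. For $a\in\mathbb C$ and $k\in\{1,3\}$, let

$$\varphi(x)=\operatorname{Re}\frac{a\,h^{k-1}}{(x-\zeta)^k}\qquad\text{outside }B.\tag{3.1}$$

Inside $B$, we multiply this expression by a rescaled smooth cutoff that vanishes near $\zeta$ and equals $1$ near $\partial B$. Then $\Delta\varphi$ is supported in $B$. Also $\int_B\Delta\varphi=0$, since (3.1) has no flux through $\partial B$, and

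$$|D^i\varphi|\le C|a|\,h^{k-1}(r_j+h)^{-k-i},\qquad i=0,1,2.\tag{3.2}$$

Let $y=\mathcal G(u)$, $t\in I'$ and $w=y-\ell_t$, and let $w_B$ be the mean of $w$ over $B$. We insert $y=\ell_t+w$ into (2.2), write $\kappa=\kappa_s+(\kappa_g-\kappa_s)\mathbf 1_{\Omega_g}$, and integrate by parts. This gives

$$\begin{aligned}\int_{\Omega_s}u\varphi-\int_{\Gamma_r}m_t\varphi={}&-\kappa_s\int_B(w-w_B)\Delta\varphi+(\kappa_g-\kappa_s)\int_{\Omega_g}\nabla w\cdot\nabla\varphi\\&+\sigma\int_{\Gamma_r}\Phi(|y|^3y-\ell_t^4)\,\varphi+R_0,\end{aligned}\tag{3.3}$$

where

$$R_0=\int_{\Gamma_0}\kappa_sw\,\partial_{n_0}\varphi+\big(\kappa_sz\cdot n_0+\varepsilon\sigma(|y|^3y-y_0^4)\big)\varphi .$$

Lemma 2.1(i) and (3.2) show that $|R_0|\le C|a|h^{k-1}(1+\|u\|_{L^1(\Omega_s)})$.

**Lemma 3.1** *For $t\in I'$ and $0<h\le h_0$,*

$$\int_{\Gamma_r}m_t\varphi=\begin{cases}a\cdot b_j(t)\log(1/h)+O(|a|),&k=1,\\[2pt] \operatorname{Re}\big(a\,\overline{b_j(t)}/(2\eta_j^2)\big)+O(|a|h^\alpha),&k=3.\end{cases}\tag{3.4}$$

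*If $u\in L^2(\Omega_s)$ satisfies $t(u)=t$ and $E(u)\le1$, then*

$$\Big|\int_{\Omega_s}u\varphi-\int_{\Gamma_r}m_t\varphi\Big|\le C|a|\Big(\frac{E(u)}h+h^{k-1}\big(1+\|u\|_{L^1(\Omega_s)}\big)\Big).\tag{3.5}$$

*Proof* By (2.3) and (3.2), we may restrict the integral in (3.4) to the two edges at $x^j$ and replace $m_t$ by $m_{t,j}^\pm$, within the stated errors. For $k=1$, we have

$$\varphi=\frac{a\cdot e_j(\theta)}{r_j}+O\Big(\frac{|a|h}{r_j^2}\Big)\quad\text{in }\overline\Omega_s\cap\{r_j>h\},\tag{3.6}$$

while $\varphi=O(|a|/h)$ for $r_j\le h$. This gives the first formula. For $k=3$, we extend the edges to rays, at a cost of $O(|a|h^2)$, and use

$$\int_0^\infty\frac{h^2\,ds}{(s\tau-h\eta_j)^3}=\frac{\bar\tau}{2\eta_j^2}\qquad(\tau=\tau_j^\pm).$$

For (3.5), we estimate the right-hand side of (3.3). Poincaré's inequality gives $\|w-w_B\|_{L^2(B)}\le ChE(u)$. By (3.2), $\|\Delta\varphi\|_{L^2}\le C|a|h^{-2}$ and $\|\nabla\varphi\|_{L^2}\le C|a|h^{-1}$. This settles the first two terms.

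Since $w$ has mean zero in $\Omega_g$, we have $\|w\|_{L^8(\Gamma_r)}\le CE(u)$. Hence $\||y|^3y-\ell_t^4\|_{L^2(\Gamma_r)}\le CE(u)$. Together with $\|\varphi\|_{L^2(\Gamma_r)}\le C|a|h^{-1/2}$, this bounds the third term. □

**Proposition 3.1** *Let $u\in L^2(\Omega_s)$ satisfy $t=t(u)\in I'$ and $E(u)\le1$, and let $0<h\le h_0$. Then, for each $j$,*

$$|b_j(t)|\le C\Big(\int_{\Omega_s}\frac{h^2|u|}{(r_j+h)^3}\,dx+\frac{E(u)}h+h^\alpha\Big),\tag{3.7}$$

*and the integral is at most $Ch\|u\|_{L^\infty(\Omega_s)}$. If $u\ge0$, then also*

$$\|u\|^2\ge\Lambda(t)\log\frac1h+\frac12\|u-\Pi_{t,h}\|^2-C\Big(1+\frac{E(u)}h\Big).\tag{3.8}$$

*Proof* For (3.7), assume $b_j\ne0$ and apply Lemma 3.1 with $k=3$ and $a=2\eta_j^2b_j/|b_j|$. The term $h^2\|u\|_{L^1}$ is bounded by a constant times the integral in (3.7).

For (3.8), let $\varphi_j$ be the function (3.1) at $x^j$ with $k=1$ and $a=a_j(t)$. Since $\|u\|_{L^1}=\int u$, Lemma 3.1 and (2.5) yield a constant $C_1$ such that $\psi:=\sum_j\varphi_j+C_1$ satisfies

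$$\int_{\Omega_s}u\psi\ge\Lambda(t)\log\frac1h-C\Big(1+\frac{E(u)}h\Big).$$

By (3.2) and (3.6), $|\psi_+-\Pi_{t,h}|\le C\big(1+\sum_jh(r_j+h)^{-2}\big)$ in $\Omega_s$. Hence both $\|\psi_+-\Pi_{t,h}\|$ and $\int\Pi_{t,h}|\psi_+-\Pi_{t,h}|$ are bounded. With (2.6), this gives $\|\psi_+\|^2\le\Lambda(t)\log(1/h)+C$. Using $u\ge0$ again,

$$\|u\|^2=\|u-\psi_+\|^2+2\int_{\Omega_s}u\psi_+-\|\psi_+\|^2\ge\frac12\|u-\Pi_{t,h}\|^2-C+2\int_{\Omega_s}u\psi-\|\psi_+\|^2 .$$

Inserting the two estimates proves (3.8). □

The next estimate has explicit constants and does not involve the size of $u$.

**Proposition 3.2** *Let $u\in L^2(\Omega_s)$, $y=\mathcal G(u)$, $t\in I'$ and $|a|=1$. Then, for each $j$,*

$$\begin{aligned}a\cdot b_j(t)\le{}&(2\pi-\vartheta_j)\,|\kappa_s-\kappa_g|\,\|\nabla y-z\|_{L^\infty(\Omega_g)}\\&+2\varepsilon\sigma\big(|a\cdot\tau_j^+|+|a\cdot\tau_j^-|\big)\,\||y|^3y-\ell_t^4\|_{L^\infty(\Gamma_r)}.\end{aligned}\tag{3.9}$$

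*Proof* We may assume $\nabla y\in L^\infty(\Omega_g)$. Take $k=1$ in (3.3) and let $h\to0$. The integral over $B$ and $R_0$ stay bounded, and $\int u\varphi=O(\sqrt{\log(1/h)})$. Since $|\nabla\varphi|=|x-\zeta|^{-2}$ outside $B$, and by (3.6),

$$\int_{\Omega_g}|\nabla\varphi|=(2\pi-\vartheta_j)\log\frac1h+O(1),\qquad\int_{\Gamma_r}|\varphi|=\big(|a\cdot\tau_j^+|+|a\cdot\tau_j^-|\big)\log\frac1h+O(1).$$

By (2.1), the norm of $\Phi$ in $L^\infty(\Gamma_r)$ is at most $2\varepsilon$. Now use (3.4) and divide by $\log(1/h)$. □

It remains to locate $t(u)$. For $y=\mathcal G(u)$, put $V(u):=\|(y-y_b)_+\|_{L^2(\Omega_g)}+\|(y_a-y)_+\|_{L^2(\Omega_g)}$.

**Lemma 3.2** *If $E(u)+V(u)\le1$, then $\operatorname{dist}(t(u),I)\le C(E(u)+V(u))^{1/2}$.*

*Proof* Let $t=t(u)=\min I-\delta$ with $\delta>0$. Near a coldest vertex, $y_a-\ell_t\ge\delta/2$ on a set of measure at least $c\min(\delta,1)^2$. Hence

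$$c\,\delta\min(\delta,1)\le V(u)+\|y-\ell_t\|_{L^2(\Omega_g)}\le V(u)+CE(u).$$

The case $t>\max I$ is symmetric. □

**Theorem 3.1** (Lower bounds) *Suppose that $\Lambda_*>0$. There is $c>0$ such that every $u\in L^2(\Omega_s)$ with $y_a\le\mathcal G(u)\le y_b$ in $\Omega_g$ satisfies*

(i) $E(u)\ge c\exp(-\|u\|^2/\Lambda_*)$, *provided that $u\ge0$;*

(ii) $E(u)\ge c/(1+\|u\|_{L^\infty(\Omega_s)})$;

(iii) $\|\nabla\mathcal G(u)-z\|_{L^\infty(\Omega_g)}\ge c$.

*Proof* We may assume that $E=E(u)$ is below a small fixed number. By Lemma 3.2, $t=t(u)\in I'$ and $\Lambda(t)\ge\Lambda_*-CE^{1/2}\ge\Lambda_*/2$. In particular, $|b_j(t)|\ge c$ for some $j$.

(i) Letting $h\to0$ in (3.8) shows that $E>0$. Now take $h=E$. Since $E^{1/2}\log(1/E)$ is bounded, we obtain $\|u\|^2\ge\Lambda_*\log(1/E)-C$.

(ii) For bounded $u$, take $h=c_1/(1+\|u\|_{L^\infty})$ in (3.7), with $c_1$ a small constant. Then $E/h\ge c$.

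(iii) Suppose that $E_\infty:=\|\nabla y-z\|_{L^\infty(\Omega_g)}\le1$. Since $y-\ell_t$ has mean zero, $|y-\ell_t|\le CE_\infty$ on $\overline\Omega_g$. Thus (3.9) with $a=b_j/|b_j|$ gives $c\le CE_\infty$. □

## 4 Construction of nearly optimal heat sources

A nonnegative source cannot remove heat. To show sharpness, we therefore need the crucible to conduct away the heat that the wall absorbs.

Let $H_t\in H^1(\Omega_s)$ be the harmonic function that equals $\ell_t$ on $\Gamma_r$ and satisfies the boundary condition of (SL) on $\Gamma_0$. This is a monotone local problem, so it is uniquely solvable and obeys the comparison principle. In particular, for $t\in I$ and $\delta>0$,

$$y_0\le H_t\le y_b,\qquad H_t\le H_{t+\delta}\le H_t+\delta .\tag{4.1}$$

The function $H_t$ is continuous up to the Lipschitz boundary $\Gamma_r$, and (4.1) shows that it is Lipschitz in $t$ in the maximum norm.

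**Assumption 4.1** The interval $I$ has nonempty interior, and there is $k_0>0$ such that, for all $t\in I$,

$$H_t\le\ell_t-k_0d\ \text{ in }\Omega_s,\qquad\inf_{\Gamma_r}m_t>-\kappa_sk_0 .$$

We first extend the required Cauchy data superharmonically to the collar $D:=\{0<d<r_0\}$.

**Lemma 4.1** *For each $t\in I$, there is $v\in W^{2,3/2}(D)$ such that $v=0$ and $\kappa_s\partial_\nu v=m_t$ on $\Gamma_r$, and*

$$|\nabla v|\le C,\qquad|D^2v|\le C/\rho,\qquad0\le-\kappa_s\Delta v\le\Pi_{t,0}+C\rho^{\alpha-1}\quad\text{a.e. in }D.$$

*Proof* We construct $v=v_1+v_2-C_2v_3$. Let $\chi$ be a smooth cutoff with $0\le\chi\le1$, $\chi=1$ on $[0,r_0/2]$ and $\chi=0$ on $[r_0,\infty)$.

*Step 1: the corners.* Solve $-\kappa_s(\phi_j''+\phi_j)=g_j$ with $\phi_j(0)=0$ and $\kappa_s\phi_j'(0)=m_{t,j}^+$. Since $(\phi_j'e_j-\phi_je_j')'=(\phi_j''+\phi_j)e_j$, (2.5) gives

$$b_j=m_{t,j}^+\tau_j^+-\kappa_s\phi_j'(\vartheta_j)\,\tau_j^-+\kappa_s\phi_j(\vartheta_j)\,e_j'(\vartheta_j).$$

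Comparison with the definition of $b_j$ yields $\phi_j(\vartheta_j)=0$ and $-\kappa_s\phi_j'(\vartheta_j)=m_{t,j}^-$. Hence $v_1:=\sum_j\chi(r_j)r_j\phi_j(\theta)$ vanishes on $\Gamma_r$, and $\kappa_s\partial_\nu v_1=m_{t,j}^\pm$ near $x^j$. Moreover,

$$-\kappa_s\Delta v_1=\sum_j\chi(r_j)\frac{g_j}{r_j}+O(1).$$

*Step 2: the edges.* By (2.3), the residual $\tilde m=m_t-\kappa_s\partial_\nu v_1$ satisfies $|\tilde m^{(k)}|\le C\rho^{\alpha-k}$ for $k=0,1,2$. On the exterior half-strip over an edge of length $L$, use the coordinates $(s,d)\in(0,L)\times(0,\infty)$ and put

$$v_2:=\kappa_s^{-1}\,\tilde m(s)\,d\;\chi\Big(\frac{Ld}{s(L-s)}\Big).$$

The half-strips are disjoint by convexity. Set $v_2=0$ outside them. On the support of $v_2$, the quantities $\rho$ and $s(L-s)$ are comparable. Thus $|D^kv_2|\le C\rho^{1+\alpha-k}$ for $k\le2$. The sum $v_1+v_2$ has the required Cauchy data.

*Step 3: the sign.* Let $\mu=1+\alpha$. Since $\mu\vartheta_j>\pi$, the function

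$$\mathbb R^2\ni p\mapsto\int_0^{\vartheta_j}\exp(p_1\cos\mu\theta+p_2\sin\mu\theta)\,d\theta$$

is coercive. At a minimizer, the integrand is a smooth function $N_j>0$ with $\int_0^{\vartheta_j}N_je^{i\mu\theta}d\theta=0$. Therefore

$$\psi_j(\theta):=\frac1\mu\int_0^\theta\sin(\mu(\theta-\theta'))N_j(\theta')\,d\theta'$$

vanishes together with $\psi_j'$ at both $0$ and $\vartheta_j$, and $\Delta(r_j^\mu\psi_j)=r_j^{\alpha-1}N_j$.

The function $d^2$ is $C^{1,1}$ with $\Delta d^2\ge2$ in $D$. So, for $C_3$ large,

$$v_3:=\sum_j\chi(r_j)r_j^\mu\psi_j+C_3d^2$$

has zero Cauchy data on $\Gamma_r$ and satisfies $\Delta v_3\ge c\rho^{\alpha-1}$ and $|D^2v_3|\le C\rho^{\alpha-1}$. For $C_2$ large, $v=v_1+v_2-C_2v_3$ has all the stated properties. □

Next, we glue this function to the unheated solution. The result produces the gradient $z$ exactly, with a source in $L^{3/2}$.

**Lemma 4.2** *Let Assumption 4.1 hold. There is $\delta\in(0,y_{\max}-y_b)$ such that, for each $t\in I$, equation (2.2) is solved by a pair $(\hat y_t,\hat u_t)\in H^1(\Omega)\times L^{3/2}(\Omega_s)$ with*

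$$\hat y_t=\ell_t\ \text{ in }\Omega_g,\qquad\hat y_t\le y_b+\delta\ \text{ in }\Omega_s,\qquad\hat y_t=H_{t+\delta}\ \text{ near }\Gamma_0,$$

$$0\le\hat u_t\le\Pi_{t,0}+C\rho^{\alpha-1}.$$

*Proof* Put $W=\ell_t-H_t\ge k_0d$, and let $v$ be as in Lemma 4.1. We first find $d_0\in(0,r_0)$ and $c>0$, independent of $t$, such that

$$W+v\ge c\,d_0\quad\text{on }\{d=d_0\}.\tag{4.2}$$

Let $\lambda_j=\pi/\vartheta_j<1$. In the sector $\Omega_s\cap B(x^j,r_0)$, the distance $d$ is comparable to $r_j\sin\lambda_j\theta$. The function $W$ is harmonic there and vanishes on the two edges. The maximum principle therefore gives

$$W\ge c\,r_j^{\lambda_j}\sin\lambda_j\theta\ge c\,r_j^{\lambda_j-1}d .$$

Since $|v|\le Cd$, there is $\rho_1>0$ such that $W+v\ge d$ wherever $\rho<\rho_1$.

Now let $\rho(x)\ge\rho_1$ and $d(x)=d_0\le\rho_1/2$. The point of $\Gamma_r$ nearest to $x$ lies on an open edge, and $\rho\ge\rho_1/2$ on the connecting segment. By Taylor's formula,

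$$W+v\ge\Big(k_0+\kappa_s^{-1}\inf m_t-\frac{Cd_0}{\rho_1}\Big)d_0 .$$

By Assumption 4.1 and the compactness of $I$, this proves (4.2) for small $d_0$.

Fix $\delta<\min\{cd_0/2,\ y_{\max}-y_b\}$ and put $F=\ell_t+v-H_{t+\delta}$. Then $F=-\delta$ on $\Gamma_r$. By (4.1) and (4.2), $F\ge\delta$ on $\{d=d_0\}$. Let $\Theta$ be a smooth concave function with $\Theta(s)=s$ for $s\le-\delta/2$ and $\Theta(s)=0$ for $s\ge\delta/2$. Define

$$\hat y_t=\begin{cases}\ell_t&\text{in }\Omega_g,\\ H_{t+\delta}+\Theta(F)&\text{where }0<d<d_0,\\ H_{t+\delta}&\text{elsewhere in }\Omega_s.\end{cases}$$

The functions $F$, $t\in I$, are equicontinuous on $\overline D$. Hence $\hat y_t=\ell_t+v$ on the solid side of a fixed neighborhood of $\Gamma_r$, and $\hat y_t=H_{t+\delta}$ near $\{d=d_0\}$. The interface and boundary conditions in (SL) follow. Since $\Theta\le0$, we also have $\hat y_t\le y_b+\delta$.

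The source vanishes for $d\ge d_0$. For $d<d_0$, it equals

$$\hat u_t=\Theta'(F)\,(-\kappa_s\Delta v)-\kappa_s\Theta''(F)|\nabla F|^2\ge0 .$$

Here $0\le\Theta'\le1$. The last term is supported at a fixed distance from $\partial\Omega_s$, so it is uniformly bounded by the interior estimates for $H_{t+\delta}$. □

**Theorem 4.1** (Sharpness) *Let Assumption 4.1 hold. For $0<h\le h_0$, there is a control $u^h\ge0$ whose state satisfies all state constraints in (1.1) and for which*

$$E(u^h)\le Ch,\qquad\|u^h\|_{L^\infty(\Omega_s)}\le\frac Ch,\qquad\|u^h\|^2\le\Lambda_*\log\frac1h+C.$$

*In particular, if $\Lambda_*>0$, then $E(u^h)\to0$ and the controls $u^h$ satisfy the reverse of inequalities* (i) *and* (ii) *in Theorem 3.1, with a different factor in place of $c$.*

*Proof* Let $t\in I$. On each sector $S_j=\Omega_s\cap B(x^j,h)$, replace $\hat u_t$ by its mean value over $S_j$, and call the result $u^h$. Since $0\le\hat u_t\le\Pi_{t,0}+C\rho^{\alpha-1}\le C/\rho$, we obtain

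$$0\le u^h\le\frac Ch,\qquad\|u^h\|^2\le\Lambda(t)\log\frac1h+C,\qquad\|u^h-\hat u_t\|_{L^{3/2}}\le Ch^{1/3}.$$

The difference $u^h-\hat u_t$ has mean zero on each $S_j$. The scaled Sobolev-Poincaré inequality $\|\varphi-\varphi_{S_j}\|_{L^3(S_j)}\le Ch^{2/3}\|\nabla\varphi\|_{L^2(S_j)}$ therefore gives

$$\|u^h-\hat u_t\|_{H^1(\Omega)^*}\le Ch .$$

The operator $A'(\hat y_t)$ depends only on the traces $\ell_t|_{\Gamma_r}$ and $H_{t+\delta}|_{\Gamma_0}$. It is continuous in $t$ and invertible by Lemma 2.1(ii). The inverse function theorem thus applies uniformly for $t\in I$. It yields a solution $y^h$ of (2.2) with source $u^h$ and

$$\|y^h-\hat y_t\|_{H^1(\Omega)}\le Ch .$$

Since $A$ is injective, $y^h=\mathcal G(u^h)$. In particular, $E(u^h)\le Ch$.

It remains to enforce the state constraints. The difference $w=y^h-\hat y_t$ satisfies

$$\int_\Omega\kappa\nabla w\cdot\nabla\varphi+w\varphi=\int_\Omega F_1\varphi+\int_{\Gamma_r\cup\Gamma_0}F_2\varphi,\qquad\|F_1\|_{L^{3/2}}+\|F_2\|_{L^2}\le Ch^{1/3}.$$

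By Gröger's theorem [7], the left-hand side defines an isomorphism $W^{1,p}(\Omega)\to W^{1,p'}(\Omega)^*$ for some $p\in(2,4)$. Consequently, $\|w\|_{L^\infty(\Omega)}\le C_4h^{1/3}$, with $C_4$ independent of $t$.

Choose $t\in I$ at distance at least $C_4h^{1/3}$ from both endpoints and within $C_4h^{1/3}$ of a minimizer of $\Lambda$. For small $h$, all state constraints then hold. Since $\Lambda$ is Lipschitz, $\Lambda(t)\log(1/h)\le\Lambda_*\log(1/h)+C$. □

## 5 Asymptotic analysis of (P) and $(\mathrm P_\gamma)$

We write $(\mathrm P_\infty)$ for (P) and set $f_\infty=f$. Global solutions exist for finite $\gamma$, and also for $\gamma=\infty$ if there is a feasible control [13, Sects. 3 and 4].

**Theorem 5.1** *Let Assumption 4.1 hold, let $\Lambda_*>0$, and put $h:=\sqrt\beta+1/u_b$. There is $h_*>0$ such that, for $h\le h_*$, problem* (P) *is feasible and every global solution $\bar u$ of* $(\mathrm P_\gamma)$, $1\le\gamma\le\infty$, *satisfies*

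$$ch\le E(\bar u)\le Ch,\qquad\Big|f_\gamma(\bar u)-\frac{\Lambda_*}2\,\beta\log\frac1h\Big|\le Ch^2.\tag{5.1}$$

*If in addition $u_b\ge\beta^{-1/2}$, then, with $t=t(\bar u)$,*

$$\Big|\|\bar u\|^2-\Lambda_*\log\frac1h\Big|\le C,\qquad\|\bar u-\Pi_{t,h}\|\le C.\tag{5.2}$$

*In that case, at every vertex for which $b_j$ has no zero in $I$,*

$$\operatorname*{ess\,sup}_{\Omega_s\cap B(x^j,C\sqrt\beta)}\bar u\ \ge\ c\,\beta^{-1/2}.\tag{5.3}$$

*Proof* Let $C_5\ge1$ be a constant for which Theorem 4.1 holds. Then $u^{C_5h}\le1/h\le u_b$, so this control is feasible for (P). Since $\beta\le h^2$, it follows that

$$2f_\gamma(\bar u)\le\Lambda_*\beta\log\frac1h+Ch^2.\tag{5.4}$$

Write $E=E(\bar u)$ and $t=t(\bar u)$. As $\gamma\ge1$, (5.4) implies $E+V(\bar u)\le Ch^{1/2}$. By Lemma 3.2, $\operatorname{dist}(t,I)\le Ch^{1/4}$. For small $h$, we therefore have $t\in I'$ and

$$\Lambda(t)\ge\frac{\Lambda_*}2,\qquad\Lambda(t)\log\frac1h\ge\Lambda_*\log\frac1h-C.\tag{5.5}$$

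Together with (3.8) and $\beta\le h^2$, this yields

$$2f_\gamma(\bar u)\ge E^2+\Lambda_*\beta\log\frac1h+\frac\beta2\|\bar u-\Pi_{t,h}\|^2-Ch^2-ChE.\tag{5.6}$$

Comparing (5.4) and (5.6) gives

$$E\le Ch,\qquad\beta\|\bar u-\Pi_{t,h}\|^2\le Ch^2,$$

as well as the estimate of the optimal value in (5.1).

Suppose first that $u_b<\beta^{-1/2}$, so that $h\le2/u_b$. By (5.5), $|b_j(t)|\ge c$ for some $j$. Apply (3.7) with $c_1/u_b$ in place of $h$, where $c_1$ is a small constant. This gives $E\ge c/u_b\ge ch/2$.

Now let $u_b\ge\beta^{-1/2}$, so that $\beta\le h^2\le4\beta$. Then (5.2) follows from the bounds just proved, (5.4), (5.5) and (3.8). Apply (3.8) once more, with $\delta h$ in place of $h$ and $0<\delta<1$. In view of (5.2) and (5.5),

$$\frac{\Lambda_*}2\log\frac1\delta\le C+\frac{CE}{\delta h}.$$

Fixing $\delta$ small enough gives $E\ge ch$. This completes the proof of (5.1).

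For (5.3), note that $|b_j(t)|\ge c$ when $h$ is small. Apply (3.7) with $h'=Mh$ in place of $h$. Since $E\le Ch$, a large fixed $M$ gives

$$\int_{\Omega_s}\frac{h'^2\,\bar u}{(r_j+h')^3}\,dx\ge c .$$

We have $\bar u\le C/\rho+|\bar u-\Pi_{t,h}|$. By (5.2) and the Cauchy-Schwarz inequality, the region $r_j>Rh'$ contributes at most $C(R^{-2}+h'^2)$ to this integral. The region $r_j\le Rh'$ contributes at most $Ch'$ times the essential supremum of $\bar u$ there. A large fixed $R$ now gives (5.3). □

**Remark 5.1** By (2.6), $\|\Pi_{t,h}\|\to\infty$ as $h\to0$. Thus (5.2) identifies the leading part of $\bar u$. The profile and the constant $\Lambda_*$ involve neither $\Gamma_0$ nor $y_0$. External cooling enters only through Assumption 4.1 and the remainder terms.

## 6 Application to the numerical examples of Meyer and Yousept

The second test problem in [13, Sect. 6] has, in SI units, the data

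$$\Omega=(-1,1)^2,\qquad\Omega_g=(-\tfrac12,\tfrac12)^2,\qquad\kappa_g=0.08,\qquad\kappa_s=24,\qquad\varepsilon=0.65,$$

$$\sigma=5.6696\cdot10^{-8},\qquad y_0=293,\qquad z=(0,-20),\qquad y_a=2000,\qquad y_b=2050.$$

The bound $y_{\max}$ is omitted there, and any constant above $y_b$ will do here. We treat $\beta$, $\gamma$ and $u_b$ as parameters. We have $I=[2010,2040]$ and may take $I'=[2000,2050]$.

**Theorem 6.1** *For these data, Assumptions 1.1 and 4.1 hold, and all four corner defects are nonzero on $I$. Hence Theorems 3.1, 4.1 and 5.1 apply. Moreover, every $u\in L^2(\Omega_s)$ with $2000\le\mathcal G(u)\le2050$ in $\Omega_g$ satisfies*

$$\|\nabla\mathcal G(u)-z\|_{L^\infty(\Omega_g)}>3.$$

*Proof* The corner defects are nonzero by Lemma 2.3. To check Assumption 4.1, let $t\in I$ and put

$$d_\infty=\max(|x_1|,|x_2|)-\tfrac12,\qquad\bar H=\ell_t-1700\,d_\infty .$$

The function $\bar H$ is concave and equals $\ell_t$ on $\Gamma_r$. On $\Gamma_0$, we have $\bar H\ge1140$ and $\partial_{n_0}\bar H\ge-1720$. Therefore

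$$\kappa_s\partial_{n_0}\bar H+\varepsilon\sigma(\bar H^4-y_0^4)\ge-41280+61000>0 .$$

So $\bar H$ is a supersolution, and $H_t\le\bar H$. Since $d\le\sqrt2\,d_\infty$, we obtain $H_t\le\ell_t-1200\,d$. On the other hand, (2.1) gives $|\Phi F|\le\varepsilon\operatorname{osc}F$. Hence

$$m_t\ge-\varepsilon\cdot4\sigma\cdot2050^3\cdot20-480>-26000>-1200\,\kappa_s .$$

Thus Assumption 4.1 holds with $k_0=1200$.

For the last claim, let $y=\mathcal G(u)$ and suppose that $\|\nabla y-z\|_{L^\infty(\Omega_g)}\le3$. Put $t=y(0)\in I'$. Then $|y-\ell_t|\le3/\sqrt2<2.13$ on $\overline\Omega_g$, and so $1997\le\ell_t\le2053$ there.

We apply (3.9) at the hot corner $x^j=(-\frac12,-\frac12)$ with $a=(1,0)$. Its right-hand side is at most

$$\frac\pi2\cdot24\cdot3+2\varepsilon\cdot4\sigma\cdot2053^3\cdot2.13<5600 .$$

Its left-hand side is the limit of $m_t$ along the bottom edge. A ray leaving $x^j$ at an angle $\psi\in(0,\pi/2)$ to the vertical meets the wall at height $\min(1,\cot\psi)$ above the bottom, and

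$$\frac12\int_0^{\pi/2}\min(1,\cot\psi)\cos\psi\,d\psi=\frac12\log(1+\sqrt2)>0.44 .$$

By (2.4), the left-hand side is therefore at least

$$\varepsilon^2\cdot4\sigma\cdot1997^3\cdot20\cdot0.44-480>6200 .$$

This is a contradiction. □

**Remark 6.1** In the first test problem of [13], $y_b=2010$ and $I$ is empty. A state respecting the bounds has $\int_{\Omega_g}\partial_2y\ge-10$, and hence

$$\tfrac12\|\nabla y-z\|^2_{L^2(\Omega_g)}\ge50+\tfrac12\|\nabla y-z/2\|^2_{L^2(\Omega_g)}.$$

Theorem 3.1 applies with $z/2$ in place of $z$. It therefore also bounds the excess of the tracking term over $50$ from below.

In the second test problem, the tracking term computed in [13] falls from $11.7$ to $2.12$ when $\beta$ is reduced from $10^{-8}$ to $10^{-10}$ at fixed $u_b$. The constants in Theorem 5.1 are not explicit, so we make no claim about these two values. The theorems do show that, for the undiscretized problem with $u_b$ fixed, no choice of $\beta$ and $\gamma$ can drive the $L^2$-error to zero while the temperature bounds are met. Raising $u_b$ lowers the best attainable $L^2$-error at exactly the rate $1/u_b$, while the error in the maximum norm stays above $15\%$ of $|z|$. We have not treated nonconvex cavities or three-dimensional cavities with edges.
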